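# Iterative Thresholding for Noisy Deconvolution at the Limit of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the damped firm thresholded Landweber iteration of Fornasier and Rauhut when their convexity condition holds with equality, so that their contraction estimate degenerates. The operator is a convolution with a finitely supported filter, the parameters are constant, the iteration starts at zero, and the data are a bounded signal plus Gaussian white noise. If the symbol of the filter has non-constant modulus, the mean square error per coefficient after $n$ steps is at most $\exp(-R(n)/\log^C n)$, for large $n$ and on all periodic grids of side at least $Cn$. Here $R(n)$ is determined by the sparse eigenvalues of the operator and lies between two fractional powers of $n$. For invertible filters and for non-negative filters the bound is sharp up to logarithmic factors in the exponent. For instance, the error is $\exp(-n^{3/7+o(1)})$ for the five-point average in the plane. These results hold for any number of channels.

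**Key words:** linear inverse problems, joint sparsity, firm thresholding, smoothed analysis, sparse eigenvalues, Lifshitz tails

**AMS subject classifications:** 65J22, 65K10, 90C25, 60K37, 42B10

## 1 Introduction

Thresholded Landweber iterations compute sparse solutions of linear inverse problems by alternating a gradient step with a shrinkage of the coefficients. Convergence for soft thresholding was proved in [4]. Firm thresholding [7] lies between the soft and the hard rule.

Fornasier and Rauhut [6] derived firm thresholding, and its multichannel versions, from a functional with adaptive weights. The functional is convex if its parameters satisfy an explicit inequality. When the inequality is strict, they show that the iteration is a contraction. In the case of equality they prove weak convergence, without a rate. This is the case with the least damping that their condition allows. We ask how fast the algorithm then is on data that contain noise, as measured data do.

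The available theory does not answer this question. The values of the functional converge like $1/n$ [2], but this gives no rate for the iterates. Linear or eventually linear convergence is known for soft thresholding and related forward–backward schemes [3, 11], with constants that depend on the minimizer or on the size of the problem. Geometric rates independent of the size have been obtained from restricted eigenvalue conditions [1, 12]. These are tailored to random matrices, whereas the sparse eigenvalues of a convolution approach the bottom of its spectrum. Average-case rates for quadratic problems are studied in [13].

We consider deconvolution in any dimension $d$, with a finitely supported filter, constant parameters and initial point zero. As in smoothed analysis [16], the signal is an arbitrary bounded one and only the Gaussian white noise is random. Let $s_k$ be the smallest value of $\|Th\|^2$ over unit vectors with at most $k$ non-zero entries, and let $s$ be the bottom of the spectrum of $T^*T$. We show that the rate is governed by

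$$R(n)=\min_{k\ge1}\Big\{k+n\,\frac{s_k-s}{1-s}\Big\}.$$

Unless $T^*T$ is a multiple of the identity, the mean square error per coefficient on large grids is at most $e^{-R(n)}$, up to powers of $\log n$ in the exponent. We prove the matching lower bound when the filter is invertible or non-negative.

For these filters the convergence, uniformly over large grids, is therefore faster than every power and slower than every geometric sequence. On an $N\times N$ image, reaching the error $1/N$ takes $(\log N)^{7/3+o(1)}$ steps for the five-point average and $(\log N)^{3+o(1)}$ steps for the $3\times3$ average. The first exponent comes from the Stein–Tomas restriction theorem. For one channel and no blur, the same iteration needs $N^{2+o(1)}$ steps. Thus blur speeds up the algorithm. Noise is essential as well, since without it there is no uniform rate.

The mechanism is borrowed from random media. Large coefficients of the minimizer absorb the error, as traps absorb a random walk, and the rate is set by rare regions without traps. For the random walk this leads to the law $\exp(-cn^{d/(d+2)})$ of Donsker and Varadhan [5]. Its spectral counterpart is the Lifshitz tail of a random Schrödinger operator [8], and Klopp and Wolff [9] studied the exponents that arise at degenerate band edges in the plane. In our problem the evolution is nonlinear, the traps depend on the minimizer, and a slow region must be reached by the iteration from its prescribed initial point. We are not aware of an earlier result of this kind for a thresholding algorithm.

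Section 2 describes the setting and treats the case without blur. Section 3 estimates $R(n)$. Section 4 contains the main theorem and its proof, and Section 5 deduces the number of iterations on large grids. One construction is postponed to the Appendix.

## 2 Motivation

### 2.1 Some notation

We work on the periodic grid $\Lambda=(\mathbb Z/N\mathbb Z)^d$ and on $\mathbb Z^d$, with distances measured in the maximum norm. Sequences take values in $\mathbb R$ or in $\mathbb R^M$, where $M$ is the number of channels. On $\mathbb R^M$ we write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the $\ell_q$-norm, and $q'$ is the dual index. For sequences, $\|\cdot\|$ is the $\ell_2$-norm and $\|u\|_\infty=\sup_\lambda|u_\lambda|$. For a set $F$ of sites, $1_F$ denotes its indicator, or multiplication by it, and $A_F$ is the compression of an operator $A$ to $F$.

Let $t=(t_\mu)$ be a real filter supported in $[-r,r]^d$, $r\ge1$. We set

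$$(Tu)_\lambda=\sum_\mu t_\mu u_{\lambda-\mu},\qquad \hat t(\xi)=\sum_\mu t_\mu e^{-2\pi i\mu\cdot\xi},\qquad s=\min_\xi|\hat t(\xi)|^2,$$

where $\xi\in\mathbb R^d/\mathbb Z^d$, and we assume $0<\max|\hat t|<1$. The same letter denotes a convolution on $\Lambda$ and on $\mathbb Z^d$.

Positive constants $c,C$ may change from line to line. They may depend on $d,M,q,t$ and on the parameters $\theta,\rho,\omega,\sigma,B$ below. They never depend on $n$, $N$ or the signal.

### 2.2 The functional and the algorithm

For $q\in\{1,2,\infty\}$, $\theta,\rho>0$ and $\omega\ge0$, the functional of [6] is

$$J(u,v)=\|Tu-g\|^2+\sum_{\lambda\in\Lambda}\Big(v_\lambda|u_\lambda|_q+\omega|u_\lambda|^2+\theta(\rho-v_\lambda)^2\Big),\qquad v_\lambda\ge0 .$$

Let $\kappa=M$ if $q=1$, and $\kappa=1$ otherwise. Then $J$ is convex if $4\theta(s+\omega)\ge\kappa$ [6, Lemma 2.1]. Throughout we assume

$$4\theta(s+\omega)=\kappa. \tag{2.1}$$

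For $z\in\mathbb R^M$ let $H(z)$ be the $x$-component of the minimizer of the strictly convex function

$$|x-z|^2+\omega|x|^2+y|x|_q+\theta(\rho-y)^2,\qquad x\in\mathbb R^M,\ y\ge0 .$$

This is the damped firm thresholding function. Applying it at each site, the algorithm reads

$$u^{(0)}=0,\qquad u^{(n+1)}=H\big(u^{(n)}+T^*(g-Tu^{(n)})\big). \tag{2.2}$$

We use two results of [6]. By Lemma 4.4 there and (2.1), $H$ is Lipschitz with constant $1/(1-s)$. By Theorem 4.7 there, the iterates converge to a fixed point $u^*$, which is the $u$-component of a minimizer of $J$. The contraction constant of [6, Theorem 4.3] is of little use here, since on $\Lambda$ it equals $1$ or $1-O(N^{-2})$.

Our data are

$$g=g^\circ+\sigma\zeta,\qquad \|g^\circ\|_\infty\le B,\quad\sigma>0, \tag{2.3}$$

where $g^\circ$ is deterministic and the $\zeta_\lambda$ are independent standard Gaussian vectors in $\mathbb R^M$. We study

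$$\mathcal E_n=N^{-d}\,\mathbb E\|u^{(n)}-u^*\|^2 .$$

It is convenient to normalize by

$$A=\frac{T^*T-sI}{1-s},\qquad P=I-A,\qquad f=\frac{T^*g}{1-s},\qquad G(z)=H((1-s)z).$$

Then (2.2) becomes

$$u^{(n+1)}=G(Pu^{(n)}+f). \tag{2.4}$$

The symbol $a=(|\hat t|^2-s)/(1-s)$ of $A$ has minimum $0$ and maximum $\bar a<1$. Both $A$ and $P$ couple only sites at distance at most $2r$. We also put

$$\gamma=\frac{1-s}{1+\omega}<1,\qquad \tau=\frac{\rho}{2(1-s)},\qquad b=\frac{2\theta\rho}{\kappa},$$

so that $\tau/b=1/\gamma-1$. Let $\mathbf e=(1,\dots,1)$ if $q=1$, and $\mathbf e=(1,0,\dots,0)$ otherwise. Then $|\mathbf e|_{q'}=1$ and $|\mathbf e|_q=|\mathbf e|^2=\kappa$.

**Lemma 2.1.** *The map $G$ is odd and nonexpansive, and it has the following properties.*

*(a) The function $G(z)-\gamma z$ is bounded. There are $K_1$ and $\gamma_1<1$ such that, whenever $|G(z^*)|\ge K_1$, we have $|G(z)-G(z^*)|\le\gamma_1|z-z^*|$ for all $z$.*

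*(b) For each $\tau'<\tau$ there are $c>0$ and $\gamma_2<1$ such that, whenever $|y|_{q'}\le\tau'$, we have $|G(z+y)|\le\gamma_2|z|$ for all $z$, and $G(z+y)=0$ for $|z|\le c$.*

*(c) We have $G((\tau+x)\mathbf e)=x\mathbf e$ for $0\le x\le b$. For $\eta>0$, the function $z\mapsto\langle G(z)-z,\mathbf e\rangle$ is Lipschitz with constant $\eta/\tau$ on the convex set*

$$Z_\eta=\{(\tau+x)\mathbf e+y:\ y\perp\mathbf e,\ |y|<x<b/2,\ |y|\le\eta\}.$$

*Proof.* Nonexpansiveness restates the Lipschitz bound for $H$. The optimality conditions defining $H$ show that $p=G(z)$ if and only if

$$z-p/\gamma\ \in\ \tau\Big(1-\frac{|p|_q}{\kappa b}\Big)_+\,\partial|\cdot|_q(p). \tag{2.5}$$

Hence $G$ is odd, vanishes for $|z|_{q'}\le\tau$, and equals $\gamma z$ for $|z|\ge K$ with a suitable $K$. It follows that $|G(z)-\gamma z|\le2K$ everywhere.

For (a) take $K_1=K+4K/(1-\gamma)$ and $\gamma_1=(1+\gamma)/2$. We have $|z^*|\ge|G(z^*)|\ge K_1$, so the claim is clear if $|z|\ge K$. Otherwise $|z-z^*|\ge4K/(1-\gamma)$, and

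$$|G(z)-G(z^*)|\le\gamma|z-z^*|+2K\le\gamma_1|z-z^*|.$$

In (b), $G(z+y)$ vanishes on a ball $|z|\le c$, so $|G(z+y)|\le(|z|-c)_+$. This settles bounded $z$. For large $z$ we use $|G(z+y)|\le\gamma|z|+C$.

The first claim of (c) follows from (2.5). For $q=1,\infty$, (2.5) also gives $G((\tau+x)\mathbf e+y)=x\mathbf e+\gamma y$ on $Z_\eta$, so the function in question is constant. For $q=2$ it gives $G(z)=z-\tau z/|z|$ on $Z_\eta$. The gradient of $\tau\langle z,\mathbf e\rangle/|z|$ has length $\tau|y|/|z|^2\le\eta/\tau$. ∎

### 2.3 A monochannel case without blur

We begin with the case in which the sites decouple.

**Proposition 2.2.** *Assume (2.1) and (2.3). If $M=1$ and $|\hat t|$ is constant, then $c/n\le\mathcal E_n\le C/n$ for all $n\ge1$.*

*Proof.* Here $P=I$, and the $f_\lambda$ are independent Gaussian variables with bounded means and a fixed positive variance. Consider one site, and assume $f_\lambda\ge0$ by symmetry. If $f_\lambda\le\tau$, all iterates vanish.

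Let $f_\lambda=\tau+x$ with $x>0$. Then $u^{(n)}_\lambda=nx$ as long as $nx\le b$. From then on $u_\lambda^{(n+1)}=\gamma(u_\lambda^{(n)}+f_\lambda)$, with limit $u_\lambda^*=b+\gamma x/(1-\gamma)$. Therefore

$$|u_\lambda^{(n)}-u_\lambda^*|\le|u^*_\lambda|\,\gamma^{(n-b/x)_+},\qquad\text{and}\qquad |u_\lambda^{(n)}-u_\lambda^*|\ge b/2\ \text{ if } nx\le b/2. \tag{2.6}$$

The events $0<x\le b/(2n)$ and $0<x\le2b/n$ have probability of order $1/n$. The range $x>2b/n$ contributes at most $C\gamma^n$. ∎

From now on $|\hat t|$ is not constant, unless stated otherwise.

REMARK: Without noise there is no uniform rate for invertible or non-negative filters. Given $n$, take $N$ large and $\xi\in N^{-1}\mathbb Z^d$ such that $E=a(\xi)$ satisfies $0<E<\bar a/(2n)$. Let $M=1$ and $\varphi_\lambda=\cos(2\pi\xi\cdot\lambda)$. If $s>0$, take $w=b\varphi$ and $f=\tau\operatorname{sign}\varphi+Aw$. If $s=0$ and $t\ge0$, take $w=\frac b2(1+\bar a\varphi)$ and $f=\tau+Aw$. In both cases $f$ comes from data bounded independently of $n$ and $N$, and Lemma 2.1(c) gives $u^{(j)}=w-P^jw$ for all $j$. Hence $N^{-d}\|u^{(n)}-u^*\|^2\ge c$.

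## 3 Relation to Sparse Eigenvalues

### 3.1 General bounds

For a finite non-empty set $F\subset\mathbb Z^d$, let $E(F)$ be the smallest eigenvalue of $A_F$. We define

$$\delta_k=\min_{\#F\le k}E(F)=\frac{s_k-s}{1-s},\qquad R(n)=\min_{k\ge1}\{k+n\delta_k\}=\min_F\{\#F+nE(F)\}. \tag{3.1}$$

The minima are attained. Indeed, call two sites adjacent if their distance is at most $2r$. Then $A_F$ splits over the connected components of $F$, and up to translation there are finitely many connected sets of each size. In particular, a minimizer in the last expression of (3.1) is connected.

**Lemma 3.1.** *(a) If the set $\{a\le E\}$ has measure at most $CE^\vartheta$ for all $E>0$, then $\delta_k\ge ck^{-1/\vartheta}$. The hypothesis holds for some $\vartheta>0$.*

*(b) Suppose that $a(\xi_0+\eta)\le C\sum_i|\eta_i|^{2m_i}$ for some $\xi_0$, in some orthonormal coordinates. Then $\delta_k\le Ck^{-1/\vartheta}$ with $\vartheta=\sum_i1/(2m_i)$.*

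*(c) We have $cn^{c}\le R(n)\le Cn^{d/(d+2)}$.*

*Proof.* (a) A unit vector $h$ with at most $k$ non-zero entries satisfies $|\hat h|^2\le k$. If $CE^\vartheta k=1/2$, then at least half of $\int|\hat h|^2$ comes from $\{a>E\}$. Hence $\langle Ah,h\rangle\ge E/2$.

Since $a$ is analytic and not identically zero, near each point $a$ or one of its directional derivatives is bounded away from zero. On an interval where $|\phi^{(j)}|\ge c$, the set $\{|\phi|\le E\}$ has length at most $CE^{1/j}$. Fubini's theorem and compactness now give the hypothesis.

(b) For small $E$ let $\ell_i=E^{-1/(2m_i)}$. Fix a non-zero $\psi\in C_c^\infty(\mathbb R^d)$ and set, in the given coordinates,

$$h_\lambda=e^{2\pi i\xi_0\cdot\lambda}\,\psi(\lambda_1/\ell_1,\dots,\lambda_d/\ell_d).$$

This vector has at most $CE^{-\vartheta}$ non-zero entries. By Poisson summation, for $\eta$ in the unit cell centred at $0$, $\hat h(\xi_0+\eta)$ equals $E^{-\vartheta}\hat\psi(\ell_1\eta_1,\dots,\ell_d\eta_d)$ up to an error smaller than every power of $E$. Thus $\langle Ah,h\rangle\le CE\|h\|^2$. As $A$ is real, the same holds for the real or the imaginary part of $h$.

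(c) Use (a), and (b) with all $m_i=1$ at a minimum of $a$. Then minimize over $k$. ∎

### 3.2 Three classes of filters

**Proposition 3.2.** *We have $R(n)=n^{\nu+o(1)}$ in each of the following cases.*

*(i) The symbol $a$ has finitely many zeros $\xi_j$, and $a(\xi)\asymp|\xi-\xi_j|^{2m_j}$ near $\xi_j$. Then $\nu=d/(d+2m)$ with $m=\max_j m_j$. This covers every filter with non-constant $|\hat t|$ when $d=1$.*

*(ii) The zeros of $a$ form a smooth compact hypersurface $\Sigma$ with nowhere vanishing Gaussian curvature, $d\ge2$, and $a\asymp\operatorname{dist}(\cdot,\Sigma)^2$. Then $\nu=(d+1)/(d+5)$.*

*(iii) We have $\hat t(\xi)=\prod_i\hat t_i(\xi_i)$, all real zeros of the factors are simple, and there is at least one. Then $\nu=1/3$.*

*Proof.* If $\delta_k=k^{-1/\vartheta+o(1)}$, then $\nu=\vartheta/(1+\vartheta)$. In case (i), parts (a) and (b) of Lemma 3.1 both apply with $\vartheta=d/(2m)$.

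In case (iii), $a^{-\vartheta}$ is integrable for each $\vartheta<1/2$, so Lemma 3.1(a) applies with these $\vartheta$. Conversely, $a(\xi)\le C|\xi_i-\xi_i^0|^2$ for some $i$ and $\xi_i^0$. The one-dimensional test vectors of Lemma 3.1(b), placed on the $i$-th axis, give $\delta_k\le Ck^{-2}$.

In case (ii), Lemma 3.1(b) applies with $m_i=2$ in the tangential directions and $m_i=1$ in the normal one. This is Knapp's example, and it gives $\vartheta=(d+1)/4$.

For the converse we use the Stein–Tomas theorem [17, Chapter IX]. It states that $\|\hat\phi\|_{L^2(\Sigma')}\le C\|\phi\|_{L^p(\mathbb R^d)}$ for $p=2(d+1)/(d+3)$ and every compact piece $\Sigma'$ of a smooth hypersurface with non-vanishing Gaussian curvature. Let $h$ be a unit vector with at most $k$ non-zero entries. We apply the theorem to $\phi=\sum_\lambda h_\lambda\psi(\cdot-\lambda)$ and its modulations, where $\psi$ is a fixed narrow bump with $|\hat\psi|\ge c$ on $[-2,2]^d$. Integrating over transversal translates of finitely many pieces of $\Sigma$, we get

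$$\int_{\operatorname{dist}(\xi,\Sigma)\le\varepsilon}|\hat h|^2\le C\varepsilon\|h\|_{\ell_p}^2\le C\varepsilon k^{2/(d+1)}.$$

For $\varepsilon=ck^{-2/(d+1)}$ this is at most $1/2$. Hence $\delta_k\ge ck^{-4/(d+1)}$. ∎

REMARK: The $3\times3$ average, scaled so that $\max|\hat t|<1$, falls under (iii). The scaled five-point average has a symbol proportional to $1+2\cos x+2\cos y$, where $(x,y)=2\pi\xi$. Its zero set is a regular curve, whose curvature is a non-zero multiple of $(\cos x+\cos y)(1-\cos x\cos y)\neq0$. So (ii) applies and $\nu=3/7$.

## 4 The Rate of the Iterative Algorithm

We can now state the main result.

**Theorem 4.1.** *Let $M\ge1$ and $q\in\{1,2,\infty\}$. Let $t$ be a finitely supported filter such that $|\hat t|$ is not constant and $\max|\hat t|<1$. Assume (2.1) and (2.3). Then there is $C$ such that, for all $n\ge C$ and $N\ge Cn$, the iteration (2.2) satisfies*

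$$\mathcal E_n\le\exp\big(-R(n)/\log^Cn\big). \tag{4.1}$$

*If in addition $s>0$, or $t_\mu\ge0$ for all $\mu$, then*

$$\mathcal E_n\ge\exp\big(-CR(n)\log^{d+1}n\big). \tag{4.2}$$

Under the additional hypothesis, we thus have $\mathcal E_n=\exp(-n^{\nu+o(1)})$ in all cases of Proposition 3.2. In the rest of this section $n$ is large and $N\ge Cn$. This allows us to identify cubes of side $O(n)$ in $\Lambda$ with cubes in $\mathbb Z^d$.

### 4.1 The upper bound

Fix $\lambda_0\in\Lambda$, and let $Q$ be the cube of sites within distance $2rn$ of $\lambda_0$. With $K_1$ from Lemma 2.1(a), we call the elements of

$$\mathcal T=\{\lambda\in Q:\ |u^*_\lambda|\ge K_1\}$$

*traps*. The error is controlled by the operator $A_Q+1_{\mathcal T}$.

**Lemma 4.2.** *If $A_Q+1_{\mathcal T}\ge\varepsilon I$ with $\varepsilon\ge0$, then*

$$|u^{(n)}_{\lambda_0}-u^*_{\lambda_0}|^2\le(1+c\varepsilon)^{-n}\|1_Qu^*\|^2 .$$

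*Proof.* Let $h^{(j)}=u^{(j)}-u^*$. By (2.4) and Lemma 2.1(a) we can write $h^{(j+1)}=D_jPh^{(j)}$. Here $D_j$ acts at each site by an $M\times M$ matrix of norm at most $1$, and of norm at most $\gamma_1$ at the traps. Since $P$ has range $2r$, the entry of $D_{n-1}P\cdots D_0Ph^{(0)}$ at $\lambda_0$ is unchanged if all factors are compressed to $Q$.

Let $y=P_Qx$. Since $P_Q^{-2}\ge I+2A_Q$, we have

$$\|x\|^2-\|D_jy\|^2\ge2\langle A_Qy,y\rangle+(1-\gamma_1^2)\|1_{\mathcal T}y\|^2\ge c\varepsilon\|y\|^2\ge c\varepsilon\|D_jy\|^2.$$

Thus $\|D_jP_Q\|^2\le(1+c\varepsilon)^{-1}$. ∎

The traps can be located by comparison with the linear Tikhonov solution.

**Lemma 4.3.** *Let $\tilde u=(T^*T+\omega I)^{-1}T^*g$. Then $\|u^*-\tilde u\|_\infty\le K_2$ with a deterministic constant $K_2$. In particular $\mathbb E|u^*_\lambda|^4\le C$.*

*Proof.* By Lemma 2.1(a), $u^*=\gamma(Pu^*+f)+y$ with $\|y\|_\infty\le C$. This means $u^*=\tilde u+(I-\gamma P)^{-1}y$. The symbol of $(I-\gamma P)^{-1}$ is smooth, so its Fourier coefficients are summable. The operator is therefore bounded on $\ell_\infty$ uniformly in $N$. For the same reason, the entries of $\tilde u$ are Gaussian with bounded means and variances. ∎

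We next recall three facts about independent standard Gaussian vectors $\zeta,\zeta'$.

- For a smooth Lipschitz map $\Phi$ into a finite-dimensional normed space, $\mathbb E\|\Phi(\zeta)-\mathbb E\Phi(\zeta)\|\le\frac\pi2\mathbb E\|D\Phi(\zeta)\zeta'\|$ [14, Theorem 2.2].
- For symmetric $m\times m$ matrices $Y_i$, we have $\mathbb E\|\sum_i\zeta_iY_i\|\le(2\log(2m)\,\|\sum_iY_i^2\|)^{1/2}$ [18, Theorem 4.1.1].
- If $\mathbb P(\zeta\in\mathcal G)\ge1/2$, then $\mathbb P(\operatorname{dist}(\zeta,\mathcal G)>x)\le e^{-x^2/2}$ for the Euclidean distance. This follows from the Gaussian isoperimetric inequality [10].

**Lemma 4.4.** *With probability at least $1-\exp(-R(n)/\log^Cn)$ we have*

$$A_Q+1_{\mathcal T}\ge\frac{R(n)}{n\log^Cn}\,I .$$

*Proof.* *Step 1: a large gap with probability one half.* This step is a sampling argument in the manner of Rudelson [15].

The first channel of $\tilde u$ has the form $X=X^\circ+W\zeta^1$. Here $X^\circ$ is deterministic, $\zeta^1$ is the first channel of the noise, and $\|W\|\le K_3:=\sigma/(s+\omega)$. Each $X_\lambda$ has variance at least $\sigma^2\|t\|^2/(1+\omega)^2$.

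Put $K=K_1+K_2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$ which vanishes on $[-K-1,K+1]$ and equals $1$ outside $[-K-2,K+2]$. Let $V=\operatorname{diag}(\chi(X_\lambda))_{\lambda\in Q}$. Then $\mathbb EV\ge pI$ for a constant $0<p\le1$.

For $0<E\le1$, let $\Pi$ be the compression to $Q$ of the Fourier multiplier $1_{\{a\le E\}}$ on $\ell_2(\mathbb Z^d)$. It is real, $0\le\Pi\le I$, and $A_Q\ge E(I-\Pi)$. With $\vartheta$ from Lemma 3.1(a), its columns $y_\lambda$ satisfy

$$\|y_\lambda\|^2\le\Pi_{\lambda\lambda}\le CE^\vartheta,\qquad \sum_\lambda y_\lambda y_\lambda^T=\Pi^2\le I .$$

We apply the first Gaussian fact to $\Phi(\zeta^1)=\Pi V\Pi=\sum_\lambda\chi(X_\lambda)y_\lambda y_\lambda^T$. Given $\zeta^1$, the coefficients $\chi'(X_\lambda)(W\zeta')_\lambda$ of $D\Phi(\zeta^1)\zeta'$ form a centred Gaussian vector with covariance at most $4K_3^2I$. Adding an independent centred Gaussian vector makes the covariance equal to $4K_3^2I$. By Jensen's inequality this does not decrease the expected norm. The second fact then gives

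$$\mathbb E\|\Pi(V-\mathbb EV)\Pi\|\le C(E^\vartheta\log n)^{1/2}.$$

For $E=c(\log n)^{-1/\vartheta}$ it follows that $\|\Pi(V-\mathbb EV)\Pi\|\le p/4$ with probability at least $1/2$.

On this event let $h$ be a unit vector on $Q$. If $\|h-\Pi h\|\ge p/8$, then $\langle A_Qh,h\rangle\ge Ep^2/64$. Otherwise, since $\|V-\mathbb EV\|\le1$,

$$\langle Vh,h\rangle\ge p-p/4-2\|h-\Pi h\|\ge p/2.$$

Thus, with $\alpha=Ep^2/64$, the closed set $\mathcal G=\{\zeta^1:A_Q+V\ge\alpha I\}$ has probability at least $1/2$.

*Step 2: repairing the gap at a few sites.* Set

$$k=\lfloor R(n)/2\rfloor,\qquad m=\lceil3\alpha^{-1}\log(n/\alpha)\rceil,\qquad x^2=\frac{k}{K_3^2(4rm+1)^d}.$$

Outside an event of probability at most $e^{-x^2/2}\le\exp(-R(n)/\log^Cn)$, the noise $\zeta^1$ is within distance $x$ of a point of $\mathcal G$. Let $X'$ and $V'$ belong to that point, and let $S=\{\lambda\in Q:|X_\lambda-X'_\lambda|>1\}$. Then $\#S\le K_3^2x^2$.

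If $\lambda\notin S$ and $\chi(X'_\lambda)>0$, then $|X_\lambda|\ge K$, so $\lambda$ is a trap by Lemma 4.3. Hence $V'\le1_{\mathcal T}+1_S$. With $Y_0=A_Q+1_{\mathcal T}$ and $Y_1=Y_0+1_S$ we obtain $\alpha I\le Y_1\le3I$.

*Step 3: vectors of low energy are nearly sparse.* Let $\|h\|=1$ and $\varepsilon=\langle Y_0h,h\rangle$. We write

$$h=Y_1^{-1}Y_0h+\frac13\sum_{j\ge0}(I-Y_1/3)^j1_Sh .$$

The first term has norm at most $\sqrt{2\varepsilon}/\alpha$. The terms with $j\ge m$ have total norm at most $\alpha^{-1}e^{-m\alpha/3}\le1/n$. The remaining terms form a vector $h'$ supported within distance $2rm$ of $S$, hence on at most $k$ sites. Since $\delta_k\le1$ and $\|A_Q\|\le1$,

$$\sqrt{\delta_k}\le\sqrt{\delta_k}\,\|h'\|+\|h-h'\|\le\|A_Q^{1/2}h\|+2\|h-h'\|\le\frac{4\sqrt\varepsilon}{\alpha}+\frac2n .$$

By (3.1) we have $n\delta_k\ge R(n)-k\ge R(n)/2$. Therefore $\varepsilon\ge c\alpha^2R(n)/n$. ∎

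*Proof of (4.1).* We apply Lemma 4.2 with the gap of Lemma 4.4 where it is available, and with $\varepsilon=0$ elsewhere. The Cauchy–Schwarz inequality and Lemma 4.3 give

$$\mathbb E|u^{(n)}_{\lambda_0}-u^*_{\lambda_0}|^2\le Cn^d\exp(-R(n)/\log^Cn).$$

By Lemma 3.1(c), the factor $Cn^d$ is absorbed by enlarging the power of the logarithm. ∎

### 4.2 The lower bound

In this subsection $s>0$ or $t\ge0$. We look for data that keep the iterates, from the first step on, in the range where $G$ has slope one. The following lemma is proved in the Appendix.

**Lemma 4.5.** *There are constants $C_0$ and $\tau'<\tau$ with the following property. For every large $n$ there is a set of sites $F\subset[-n,n]^d$ with $\#F\le C_0R(n)$ and $E(F)\le R(n)/n$. Moreover, there are signs $\varsigma\in\{\pm1\}^F$, a vector $w\in\mathbb R^F$, and a scalar sequence $\bar g$ on $\mathbb Z^d$ with $\|\bar g\|_\infty\le C_0$, such that:*

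*(i) the sequence $\bar f=T^*\bar g/(1-s)$ equals $\tau\varsigma+A_Fw$ on $F$, and $|\bar f_\lambda|\le\tau'$ for $\lambda\notin F$;*

*(ii) the vectors $x^{(j)}=w-P_F^jw$ satisfy $n^{-C_0}\le\varsigma_\lambda x^{(j)}_\lambda\le1/n$ for all $j\ge1$ and $\lambda\in F$;*

*(iii) $|\langle A_Fw,\varphi\rangle|\ge n^{-C_0}$ for a unit eigenvector $\varphi$ of $A_F$ with eigenvalue $E(F)$.*

The noise need only imitate $\bar g$ near $F$, because a layer of logarithmic width shields $F$ from the rest of the grid.

**Lemma 4.6.** *For each $\lambda_0\in\Lambda$ there is an event of probability at least $\exp(-CR(n)\log^{d+1}n)$, depending only on the noise within distance $4rn$ of $\lambda_0$, on which*

$$\sum_{\operatorname{dist}(\lambda,\lambda_0)\le n}|u^{(n+1)}_\lambda-u^{(n)}_\lambda|^2\ge e^{-CR(n)}.$$

*Proof.* By translation we may take $\lambda_0=0$. Let $F_i$ be the set of sites within distance $i$ of $F$. Put $\eta=n^{-C_0-2}$ and $\ell=\lceil C_1\log n\rceil$, with $C_1$ chosen below. The event is

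$$|g_\lambda-\bar g_\lambda\mathbf e|\le\eta/n^2\ \text{ on }F_{\ell+r},\qquad |g_\lambda|\le n\ \text{ on }F_{3rn}\setminus F_{\ell+r}.$$

The first condition concerns at most $CR(n)\log^dn$ sites, and at each of them it has probability at least $n^{-C}$. The second condition has probability at least $1/2$. Independence gives the stated bound on the probability.

The iterates on $F$ up to time $n+1$ depend only on the data in $F_{3rn}$, so we may set $g=0$ elsewhere. On the event, $|f_\lambda-\bar f_\lambda\mathbf e|\le C\eta/n^2$ on $F_\ell$. We run the iteration separately on $F$ and on its complement:

$$y^{(j+1)}=1_FG(Py^{(j)}+f),\qquad o^{(j+1)}=1_{F^c}G(Po^{(j)}+f),\qquad y^{(0)}=o^{(0)}=0 .$$

*Step 1: the inner iteration is slow.* By Lemma 4.5(i), $P_Fx^{(j)}+\bar f=\tau\varsigma+x^{(j+1)}$ on $F$. By Lemmas 4.5(ii) and 2.1(c), the inner iteration with $\bar f\mathbf e$ in place of $f$ is therefore $x^{(j)}\mathbf e$.

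Let $z^{(j)}=1_F(Py^{(j)}+f)$. Since $\|1_F(f-\bar f\mathbf e)\|\le\eta/(n+1)$, nonexpansiveness gives, for $0\le j\le n$,

$$\|y^{(j+1)}-x^{(j+1)}\mathbf e\|\le\|z^{(j)}-(\tau\varsigma+x^{(j+1)})\mathbf e\|\le\eta. \tag{4.3}$$

In particular $\varsigma_\lambda z^{(j)}_\lambda\in Z_\eta$ for $\lambda\in F$, and $\|y^{(j+1)}\|_\infty\le C/n$.

Write $E=E(F)$ and $\Delta^{(j)}=y^{(j+1)}-y^{(j)}$. For $j\geq 1$ we have

$$\Delta^{(j)}=G(z^{(j)})-G(z^{(j-1)}),\qquad z^{(j)}-z^{(j-1)}=P_F\Delta^{(j-1)} .$$

As $\|P_F\|=1-E$ and $\|\Delta^{(0)}\|\le1$, both differences have norm at most $(1-E)^j$.

Let $\pi_j=\sum_\lambda\varphi_\lambda\langle\Delta_\lambda^{(j)},\mathbf e\rangle$. Lemma 2.1(c), the oddness of $G$ and the identity $P_F\varphi=(1-E)\varphi$ yield

$$|\pi_j-(1-E)\pi_{j-1}|\le(\eta/\tau)(1-E)^j,\qquad 1\le j\le n .$$

Since $x^{(1)}=A_Fw$, Lemma 4.5(iii) and (4.3) give $|\pi_0|\ge\kappa n^{-C_0}-\sqrt\kappa\,\eta$. Using $E\le R(n)/n\le1/2$, we conclude that

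$$\sqrt\kappa\,\|\Delta^{(n)}\|\ge|\pi_n|\ge(1-E)^n\big(|\pi_0|-n\eta/\tau\big)\ge\tfrac12n^{-C_0}e^{-2R(n)}. \tag{4.4}$$

*Step 2: the outer iteration does not reach $F$.* For $j\le n+1$ we have $\|o^{(j)}\|\le j\|f\|\le n^{d+3}$. On $F_\ell\setminus F$ we have $|f_\lambda|_{q'}\le(\tau+\tau')/2$, so Lemma 2.1(b) gives

$$\|1_{F_i}o^{(j+1)}\|\le\gamma_2\|1_{F_{i+2r}}o^{(j)}\|,\qquad i\le\ell .$$

We iterate this inequality until the time reaches $0$ or the distance exceeds $\ell$. For $C_1$ large enough we obtain

$$\|1_{F_{4r}}o^{(j)}\|\le\gamma_2^{\ell/(2r)-2}n^{d+3}\le1/n,\qquad j\le n+1 .$$

Hence $|(Po^{(j)})_\lambda|\le1/n$ on $F_{2r}$. By Lemma 2.1(b) again, $o^{(j)}$ vanishes on $F_{2r}$ for $j\le n+1$.

*Step 3: superposition.* We show by induction that $u^{(j)}=y^{(j)}+o^{(j)}$ for $j\le n+1$. Assume this for some $j\le n$.

- On $F$ we have $Po^{(j)}=0$, so $u^{(j+1)}=y^{(j+1)}$.
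- Outside $F_{2r}$ we have $Py^{(j)}=0$, so $u^{(j+1)}=o^{(j+1)}$.
- On $F_{2r}\setminus F$ we have $|(Pu^{(j)})_\lambda|\le C/n$, so $u_\lambda^{(j+1)}=0$ by Lemma 2.1(b).

This completes the induction. The lemma now follows from (4.4) and Lemma 3.1(c). ∎

*Proof of (4.2).* We take expectations in Lemma 4.6 and sum over $\lambda_0$. This gives

$$(2n+1)^d\,\mathbb E\|u^{(n+1)}-u^{(n)}\|^2\ge N^d\exp(-CR(n)\log^{d+1}n).$$

The iteration map is nonexpansive and fixes $u^*$, so $\|u^{(n+1)}-u^{(n)}\|\le2\|u^{(n)}-u^*\|$. ∎

REMARK: We do not know whether (4.2) holds for filters that change sign and have $s=0$. Both proofs use $\gamma<1$, so they do not cover pure soft thresholding. The constants are not optimized, and they deteriorate rapidly as $\sigma\to0$.

## 5 On the Limit of Large Grids

The mean square error is dominated by rare regions. A large grid contains such regions, so they also determine the duration of a typical run. Let

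$$n_N=\min\{n:\ \|u^{(n)}-u^*\|\le1/N\}.$$

The signal may vary with $N$, subject to $\|g^\circ\|_\infty\le B$.

**Corollary 5.1.** *Let $t$ be finitely supported with $0<\max|\hat t|<1$, assume (2.1) and (2.3), and let $N\to\infty$.*

*(a) If $|\hat t|$ is not constant, then $n_N\le\log^CN$ with probability tending to one.*

*(b) Suppose moreover that $R(n)=n^{\nu+o(1)}$, and that $s>0$ or $t\ge0$. Then $\log n_N/\log\log N\to1/\nu$ in probability.*

*(c) If $|\hat t|$ is constant and $M=1$, then $\log n_N/\log N\to d$ in probability.*

*Proof.* By Markov's inequality, $\mathbb P(n_N>n)\le N^{d+2}\mathcal E_n$. Together with (4.1) and Lemma 3.1(c), this proves (a) and the upper bound in (b).

For the lower bound let $n=\lfloor(\log N)^{1/\nu-\varepsilon}\rfloor$ with $0<\varepsilon<1/\nu$. The events of Lemma 4.6 then have probability $N^{-o(1)}$, and $N^{d-o(1)}$ of them can be chosen to be independent. With probability tending to one, at least one of them occurs. In that case $\|u^{(n)}-u^*\|\ge N^{-o(1)}>1/N$. Since the error is non-increasing, $n_N>n$.

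In (c) the $f_\lambda$ are independent, with densities bounded above and below near $\pm\tau$. With probability tending to one, $\|u^*\|\le N^d$ and the smallest positive value of $|f_\lambda|-\tau$ lies between $N^{-d-\varepsilon}$ and $N^{-d+\varepsilon}$. Then (2.6) gives

$$\tfrac b2N^{d-\varepsilon}\le n_N\le bN^{d+\varepsilon}+C\log N. \qquad ∎$$

## A Appendix

**Proof of Lemma 4.5**

Let $F^\circ$ minimize $\#F+nE(F)$, translated so that it contains $0$. It is connected, so its diameter is at most $2rR(n)=o(n)$. Also $\#F^\circ\le R(n)$ and $E(F^\circ)\le R(n)/n$. By Lemma 3.1(a),

$$E(F)\ge n^{-C}\quad\text{whenever }\#F\le n. \tag{A.1}$$

*The case $s>0$.* Take $F=F^\circ$ and $E=E(F)$, and let $\varphi$ be a corresponding unit eigenvector. We claim that $\varphi_\lambda^2\ge1/(2n)$ for all $\lambda\in F$.

Suppose that this fails at $\lambda$, and let $h$ arise from $\varphi$ by deleting that entry. Then $\|h\|^2\ge1/2$ and

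$$\langle(A_F-E)h,h\rangle=\varphi_\lambda^2(A_{\lambda\lambda}-E)<\frac1{2n}.$$

Thus $E(F\setminus\{\lambda\})<E+1/n$, which contradicts the minimality of $F$.

Now set $\varsigma=\operatorname{sign}\varphi$ and $w=\varphi/n$. Then $x^{(j)}=(1-(1-E)^j)\varphi/n$, and (ii) and (iii) follow from the claim and (A.1). Define $\bar f=\tau\varsigma+A_Fw$ on $F$ and $\bar f=0$ elsewhere, so that (i) holds. Since $1/\hat t$ is smooth, $T^*$ is invertible on $\ell_\infty$. Hence $\bar g=(1-s)(T^*)^{-1}\bar f$ is bounded independently of $n$.

*The case $s=0$, $t\ge0$.* Here $A=T^*T$. Let

$$U=F^\circ+\operatorname{supp}t,\qquad F=\{\lambda:\ \lambda+\operatorname{supp}t\subset U\}.$$

The set $F$ contains $F^\circ$ and lies within distance $2r$ of it. So it has the required size and position, and $E(F)\le E(F^\circ)$. The sequence $T^*1_U$ equals $\hat t(0)$ on $F$. Elsewhere it lies in $[0,\hat t(0)-t_{\min}]$, where $t_{\min}$ is the smallest positive entry of $t$. Therefore

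$$\bar g=\frac{\tau}{\hat t(0)}1_U+Tw$$

is bounded and satisfies (i) with all $\varsigma_\lambda=1$, provided that $\|w\|_\infty\le1/n$ and $n$ is large.

It remains to find $w$. All inequalities below are entrywise. The matrix $A_F$ is non-negative, its diagonal entries equal $a_0=\|t\|^2>0$, and its row sums are at most $\bar a=\hat t(0)^2<1$. Hence

$$P_F^{-1}=\sum_{i\ge0}A_F^i\ge(1+a_0)I,$$

and the row sums of $P_F^{-1}$ are at most $(1-\bar a)^{-1}$.

Let $m\ge1$ be the least integer with $(1+a_0)^{m-1}\ge\sqrt{\#F}$, and put $w_0=P_F^{-m}1_F$. Since $m\le C\log n$, we have $(1+a_0)^m\le w_0\le n^C$.

For $1\le j\le m$ the vector $P_F^jw_0=P_F^{-(m-j)}1_F$ is non-negative, so $w_0\ge(1+a_0)P_F^jw_0$. For $j>m$ the entries of $P_F^jw_0$ are bounded in modulus by $\|1_F\|=\sqrt{\#F}$. In both cases $|P_F^jw_0|\le w_0/(1+a_0)$. Consequently

$$a_0\le w_0-P_F^jw_0\le2n^C,\qquad j\ge1 .$$

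Let $\varphi$ be a unit eigenvector for $E(F)$, with its sign chosen so that $\langle w_0,\varphi\rangle\ge0$. Put $w_1=w_0+\frac{a_0}2\varphi$. The entries of $\varphi-P_F^j\varphi$ have modulus at most $1$. Thus, for a constant $C_2$,

$$\frac{a_0}2\le w_1-P_F^jw_1\le n^{C_2}\quad(j\ge1),\qquad \langle w_1,\varphi\rangle\ge\frac{a_0}2 .$$

Now $w=n^{-C_2-1}w_1$ satisfies (ii), and by (A.1) it satisfies (iii). Letting $j\to\infty$ in (ii) gives $\|w\|_\infty\le1/n$, as required for (i). ∎
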